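# The Limits of Conformal Sensitivity Analysis with a Known Confounding Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal sensitivity analysis (CSA) widens the predictive interval for an individual treatment effect so that it holds under a whole class of confounding mechanisms. This paper asks how much shorter the interval can be when the mechanism is known. We predict the missing outcome of a control unit, given the propensity score and the tilting function in Tukey's factorization. The counterfactual distribution is then point identified. For covariates without atoms, we determine the smallest expected length of a distribution-free band. The lower bound holds for every procedure and every sample size. A finite-sample valid conformal algorithm attains it asymptotically when length is measured in any fixed bounded window. Up to a sharp factor of two in miscoverage, a valid band must cover every distribution that is as close to the counterfactual distribution, in all $f$-divergences, as the observed one is. For unit-variance Gaussian outcomes with a known bias $\gamma$, the optimal length exceeds the oracle length by $2|\gamma|+o(1)$ as the miscoverage tends to zero. For the tilt used in the simulations of Yin, Shi, Wang and Blei, CSA ignores the tilt and is still optimal to first order in the same limit.

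## 1 Introduction

Consider a patient who went without a treatment and wants to know what it would have done for him. His outcome without treatment is on record. His outcome under treatment must be predicted from the patients who received it, and they may differ from him in ways that the covariates do not capture.

Yin, Shi, Wang and Blei [20] address this problem with conformal sensitivity analysis (CSA). They show that weighted conformal prediction is valid and nearly exact once a selection score is fixed. They then take the union of the resulting bands over a marginal sensitivity model (MSM). Since the extra length comes from the union, one might hope to remove it by knowing more about the confounding. Their discussion proposes parametric models of confounding as a next step.

This paper determines how far that step can go, by granting the analyst the whole mechanism. She knows the propensity score. She also knows the tilting function, which specifies exactly how the odds of treatment vary with the potential outcome. The only part of the selection score that she does not know is a normalizing constant, one for each covariate value, and this constant is a function of the observed distribution.

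That constant has a cost that does not vanish with the sample size. For covariates without atoms, we prove a lower bound on the expected length of every valid band (Thm. 1). We express the bound as a convex program (Prop. 1) and give a conformal algorithm that attains it asymptotically on any bounded window (Thm. 2).

We then solve the program up to a factor of two in miscoverage (Thm. 3). The MSM asks a band to cover a neighborhood of the observed distribution. A known mechanism asks it to cover a neighborhood of the counterfactual distribution, whose radius is the strength of the confounding itself. Knowing the mechanism thus *recenters* the sensitivity set and does not reduce it to a point.

Finally, we compute the cost in two location families. For Gaussian outcomes, a known bias of $\gamma$ forces the band to cover a distribution with half its mass shifted by $2\gamma$ (Thm. 4). For tilts bounded above and below, we find the exact cost as the miscoverage tends to zero (Thm. 5). For the adversarial tilt of [20], CSA pays this cost and, to first order, no more (Cor. 2).

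### 1.1 Related Work

**Conformal Inference.** Weighted conformal prediction (WCP) needs the density ratio up to one global constant [18]. This covers counterfactuals under unconfoundedness with a known propensity score [12], label shift [14], and tilts of the label or joint distribution [6]. Li [13] finds the shortest bands that are valid under weighted exchangeability with a known covariate shift. In our problem there is one constant for each covariate value, and these constants do not cancel.

**Sensitivity Analysis.** The tilt model comes from Scharfstein, Rotnitzky and Robins [16]; Franks, D'Amour and Feller [8] develop it through Tukey's factorization. Conformal methods for the MSM are due to [20] and to Jin, Ren and Candès [9], and sharpness under the MSM is studied in [7, 9]. Cauchois et al. [5] protect against $f$-divergence balls around the training distribution. In these works the set of target distributions is an assumption. Here the target is identified, and the set is forced by the demand for distribution-free coverage.

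**Limits of Distribution-Free Inference.** With an unknown covariate shift or propensity score, valid bands are uninformative [17, 19]. We assume that the propensity score is known, so those results do not apply. The closest work in spirit is Barber's [3], which gives a nonvanishing length bound and a matching method for binary regression; see also [4, 11]. Our Lem. 1 uses the device, familiar from [3, 17], of hiding heterogeneity in the covariates.

Our optimization over hidden strata is a concavification in the sense of Bayesian persuasion [10], in the version with heterogeneous priors [1]. A reduction to pairs of outcomes appears in [15], and our calibration step is conformal risk control [2]. To our knowledge, the resulting length limit, the recentering inequality and their consequences are new.

## 2 Conformal Inference under a Known Mechanism

We first set up the prediction problem and the tilt model. We then define validity and length.

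### 2.1 Problem Setup

The units $(X_i,T_i,Y_i(0),Y_i(1))$ are i.i.d. from $\mathbb P_0$, with $X_i\in\mathbb R^p$, $T_i\in\{0,1\}$ and real outcomes. We observe $(X_i,T_i,Y_i)$ for $i\le N$, where $Y_i=Y_i(T_i)$. The following assumption holds throughout.

**Assumption 1 (Known propensity score, strong overlap).** *The function $e(x)=\mathbb P_0(T=1\mid X=x)$ is known and bounded away from 0 and 1.*

Let $r(x)=(1-e(x))/e(x)$, $\bar r=\sup_x r(x)$ and $\pi_0=\mathbb P_0(T=0)$. The target is $Y(1)$ for a new control unit. A band $\hat C(X)$ for this outcome gives the band $\hat C(X)-Y(0)$ for the unit's individual treatment effect (ITE). This is the first stage of the nested method in [12, 20].

We write $\mu f=\int f\,d\mu$, and we drop the argument $x$ when it is fixed. Let $G$ be the distribution of $X$ given $T=0$. Let $P_x$ and $Q_x$ be the distributions of $Y(1)$ at $X=x$ among treated and control units, respectively. Set $P=G\otimes P_x$ and $Q=G\otimes Q_x$.

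### 2.2 Predictive Inference in the Tilt Model

**Definition 1 (Tilt model).** *Fix a measurable $\eta:\mathbb R^p\times\mathbb R\to(0,\infty)$. The model $\mathcal M(\eta)$ contains every $\mathbb P_0$ with propensity score $e$ such that*
$$Q_x(dy)=\frac{\eta(x,y)}{M(x)}P_x(dy),\qquad M(x)=P_x\eta<\infty. \tag{1}$$

Equivalently, the selection score $s(x,y)=\mathbb P_0(T=1\mid X=x,Y(1)=y)$ satisfies
$$\operatorname{logit}s(x,y)=\operatorname{logit}e(x)-\log\eta(x,y)+\log M(x).$$
Lem. 3 of [20] fixes both $s$ and $e$. This fixes $M$, which is a restriction on the observed distribution. Def. 1 keeps the untestable part of that assumption and leaves $P_x$ free. We write $\xi=M/\eta=dP/dQ$.

**Definition 2 (Valid procedure).** *Let $\alpha\in(0,1)$. A jointly measurable, possibly randomized procedure $\hat C$ is valid if, for all $\mathbb P_0\in\mathcal M(\eta)$,*
$$\mathbb P\big(Y_{N+1}(1)\notin\hat C(X_{N+1})\mid T_{N+1}=0\big)\le\alpha .$$

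The sets $\hat C(x)$ need not be intervals. At a given $\mathbb P_0$, a procedure has the *exclusion function* $m(x,y)=\mathbb P(y\notin\hat C(x))$. Its miscoverage is $Qm$, and its expected length in the window $[-B,B]$ is
$$\ell_B(m)=\int\!\!\int_{-B}^{B}\big(1-m(x,y)\big)\,dy\,G(dx),\qquad 0<B\le\infty .$$
From now on, $m$ denotes any measurable function with values in $[0,1]$. An oracle who knows $Q$ needs the length
$$L^{\rm or}(\alpha)=\inf\{\ell_\infty(m):Qm\le\alpha\}.$$

## 3 The Shortest Valid Band

In this section we find the distributions that a valid band must cover. We pass to a dual description, turn it into an algorithm, and then give an explicit approximation. All proofs are in the supplementary material.

### 3.1 From the Normalizing Constant to Hidden Strata

Tilting does not commute with mixing. Suppose that units with similar covariates fall into strata that the data cannot resolve. Then (1) acts within each stratum, with a separate normalizing constant.

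A *splitting* is a real label $H$ drawn from any conditional distribution given $(X,Y)$. Let $P_{x,h}$ be the distribution of $Y$ given $(X,H)=(x,h)$ when $(X,Y)\sim P$. To define $Q^H$, draw $(X,H)$ as under $P$ and then draw $Y$ from the tilt of $P_{X,H}$.

That tilt is the distribution of $Y$ given $(X,H)$ under $Q$. Hence $Q^Hm=\mathbb E_Q[\xi\,\mathbb E_Q(m\mid X,H)]$, which gives
$$\frac{dQ^H}{dQ}=\mathbb E_Q\big[\,\mathbb E_Q(\xi\mid X,H)\mid X,Y\big]. \tag{2}$$
In other words, $Q^H$ results from one sweep of a Gibbs sampler for $Q$, started at $P$. A constant label gives $Q$, and $H=Y$ gives $P$. Other labels can overshoot $Q$. Define
$$R(m)=\sup_HQ^Hm,\qquad L_B(\alpha)=\inf\{\ell_B(m):R(m)\le\alpha\},\qquad L=L_\infty .$$

**Lemma 1.** *Let $\mathbb P_0\in\mathcal M(\eta)$ and $\chi=\sum_x\mathbb P_0(X=x)^2$. The exclusion function of every valid procedure satisfies*
$$R(m)\le\alpha+\binom{N+1}{2}\frac{\chi}{\pi_0}.$$

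**Theorem 1 (Lower bound).** *Let $\mathbb P_0\in\mathcal M(\eta)$, and suppose that $X$ has no atoms. For every $N$ and every $B\le\infty$, every valid procedure has expected length at least $L_B(\alpha)$ in $[-B,B]$. Moreover, $L_B(\alpha)\uparrow L(\alpha)<\infty$ as $B\to\infty$.*

One continuous covariate is enough. The bound applies at each such $\mathbb P_0$, including those in which the outcomes do not depend on $X$ at all.

### 3.2 From Hidden Strata to Certificates

The miscoverage $Qm$ is nonlinear in the observed distribution. To calibrate a band, we bound it by a linear quantity.

**Definition 3 (Certificate).** *A measurable $g:\mathbb R^p\times\mathbb R\to[0,\infty)$ is a certificate for $m$ if, at every $x$,*
$$\frac{\mu(\eta m)}{\mu\eta}\le\mu g\quad\text{for every distribution $\mu$ on $\mathbb R$ with }\mu\eta<\infty. \tag{3}$$

**Proposition 1.** *(i) A function $g$ is a certificate for $m$ if and only if $g\ge m$ and*
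$$\Big(\sqrt{(g-m)\eta'}+\sqrt{(g'-m')\eta}\Big)^2\ge(m-m')(\eta-\eta') \tag{4}$$
*for all $x,y,y'$, where primes denote evaluation at $(x,y')$.*

*(ii) $R(m)=\inf\{Pg: g\text{ is a certificate for }m\}$.*

The constraints (4) are convex in $(m,g)$ and do not involve $M$. Thus the length bound is the value of a convex program in which the observed distribution enters linearly.

### 3.3 From Certificates to the Predictive Band

The identity $\mathbb E[T\,r(X)\,g(X,Y)]=\pi_0\,Pg$ lets us evaluate a certificate on the treated units.

---

**Algorithm 1: Conformal Prediction with a Known Tilt**

**Input:** data, level $\alpha$, tilt $\eta$, propensity score $e$, target covariates $X$.

**Step I: Preliminary processing**

1. Divide the data into a preliminary fold and a calibration fold $\mathcal I_{\rm cal}$.
2. From the preliminary fold, choose pairs $(m_t,g_t)_{t=0}^K$ and a constant $D$. Each $g_t$ must be a certificate for $m_t$, with $m_0=0$ and $0=g_0\le g_1\le\dots\le g_K\le D$.

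**Step II: Calibration**

1. For $i\in\mathcal I_{\rm cal}$, set $A_i(t)=T_i\,r(X_i)\big(g_t(X_i,Y_i)-\alpha\big)$.
2. Let $\hat t$ be the largest $t$ with $\sum_iA_i(t)+\bar rD\le0$. If there is none, let $\hat t=0$.
3. Draw $U\sim{\rm Unif}(0,1)$.

**Output:** $\hat C(X)=\{y:m_{\hat t}(X,y)\le U\}$.

---

**Theorem 2 (Attainment).** *Alg. 1 is valid for every choice of Step I. For each $B<\infty$ there is a choice of Step I, not depending on $\mathbb P_0$, whose expected length in $[-B,B]$ has limit superior at most $L_B(\alpha)$ as $N\to\infty$, at every $\mathbb P_0\in\mathcal M(\eta)$.*

When $X$ has no atoms, Thms. 1 and 2 show that $L_B(\alpha)$ is the exact limit in each window, and that $L(\alpha)$ is its value as the window grows.

### 3.4 The Recentered Sensitivity Set

We now describe $R$ without reference to splittings. Let $\mathcal B$ contain the distributions with a density $\zeta$ relative to $Q$ such that, for $G$-almost every $x$,
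$$Q_x\zeta=1,\qquad Q_x(\zeta-\lambda)_+\le Q_x(\xi-\lambda)_+\quad\text{for all }\lambda\ge0. \tag{5}$$
This is the convex order. Equivalently, $Q'\in\mathcal B$ when $D_f(Q'_x\|Q_x)\le D_f(P_x\|Q_x)$ for every $f$-divergence. So $\mathcal B$ is the neighborhood of the counterfactual distribution that just reaches the observed one. Define
$$\bar R(m)=\sup_{Q'\in\mathcal B}Q'm,\qquad \bar L_B(\alpha)=\inf\{\ell_B(m):\bar R(m)\le\alpha\}.$$

**Theorem 3 (Recentering).** *For every tilt $\eta$, every $\mathbb P_0\in\mathcal M(\eta)$ and every $m$,*
$$R(m)\le\bar R(m)\le2R(m).$$
*No smaller constant can replace 2 in this inequality. Consequently,*
$$\bar L_B(2\alpha)\le L_B(\alpha)\le\bar L_B(\alpha).$$

For example, suppose that $\xi$ takes only the values $\Gamma$ and $1/\Gamma$, so that the true mechanism is an extreme member of the MSM. Then $\mathcal B$ consists of the normalized densities with $1/\Gamma\le\zeta\le\Gamma$. This is the sharp MSM with the same $\Gamma$, centered at $Q$ in place of $P$.

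## 4 Practical Considerations

We discuss the choice of certificates, the role of the window, and discrete covariates.

**A Closed-Form Certificate.** The Step I constructed for Thm. 2 is an exhaustive search and is not meant for computation. A simple alternative is
$$g=\lambda(x)\,\eta\,m+\big(1-\lambda(x)\eta\big)_+ , \tag{6}$$
for any measurable $\lambda(x)\ge0$. To check (3), let $a\in[0,1]$ be its left side and let $w=\lambda\,\mu\eta$. Jensen's inequality gives $\mu g\ge aw+(1-w)_+\ge a$.

Given a nonconformity score $V$, decreasing thresholds $v_t$ and $D\ge1$, one can take $m_t=\mathbb 1\{V>v_t,\ \lambda\eta\le D\}$ for $t\ge1$. The first term of (6) is then the usual weighted miscoverage, and the second is a reserve against error in the normalization. Validity does not depend on how $\lambda$ is fitted.

**The Window.** Conformal bands, including CSA, equal $\mathbb R$ with positive probability, so their unrestricted expected length is infinite. For $\eta=e^{\gamma y}$ with $\gamma\ne0$ there is a further obstacle: a tiny mass at a remote outcome barely changes the data but carries almost all of $Q$. The window removes both effects. Since $L_B\uparrow L$, our lower bounds on $L$ do not rely on them.

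**Discrete Covariates.** Lem. 1 stays informative while repeated covariate values are rare. With 30 independent fair binary covariates, $N=3000$ and $\pi_0=1/2$, its correction term is below $0.01$.

## 5 Analytical Studies

This section asks how large the gap to the oracle is, and whether a known mechanism lets us improve on CSA. We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail, and $z_a=\bar\Phi^{-1}(a)$.

### 5.1 Gaussian Outcomes with Logistic Selection

Let $P_x=\mathcal N(\theta(x),1)$ and $\eta=e^{\gamma y}$. Then $Q_x=\mathcal N(\theta(x)+\gamma,1)$. The oracle shifts its interval by $\gamma$ and keeps the length $2z_{\alpha/2}$.

**Theorem 4.** *In this setting the following hold.*

*(i) The splitting $H=|Y-\theta(X)-\gamma|$ gives*
$$Q^H_x=\tfrac12\mathcal N(\theta(x),1)+\tfrac12\mathcal N(\theta(x)+2\gamma,1).$$

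*(ii) Let $\alpha<1/2$ and $|\gamma|\le z_\alpha$, and let $c$ solve $\bar\Phi(c-\gamma)+\bar\Phi(c+\gamma)=\alpha$. Then*
$$2(z_\alpha+|\gamma|)\le2c\le L(\alpha)\le2(z_{\alpha/2}+|\gamma|).$$
*In particular, $L(\alpha)=L^{\rm or}(\alpha)+2|\gamma|+o(1)$ as $\alpha\to0$ with $\gamma$ fixed.*

*(iii) The lower bounds in (ii) also hold for any tilt with $M<\infty$ that is proportional in $y$ to $e^{\gamma y}$ on $|y-\theta(x)-\gamma|\le c+2$. This includes bounded tilts.*

The number $2c$ is the length of the symmetric interval needed in a Gaussian model when the bias is known only to lie in $[-|\gamma|,|\gamma|]$. A distribution-free band needs at least this length even when the bias is known exactly. For $\alpha=0.1$ and $\gamma=1$, the oracle length is $3.29$, while $4.56\le L\le5.29$.

The shift of $2\gamma$ also limits the fraction of positive intervals, the summary reported in the application of [20].

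**Corollary 1.** *Let $Y(0)\equiv0$, $P_x=\mathcal N(\theta,1)$ and $\eta=e^{-\gamma y}$, and suppose that $X$ has no atoms. For every $N$, a valid procedure reports a band contained in $(0,\infty)$ for a new control unit with probability at most $2\alpha/\Phi(2\gamma-\theta)$.*

The oracle's interval stays positive until $\gamma=\theta-z_{\alpha/2}$. A valid band is positive with probability at most $4\alpha$ already at $\gamma=\theta/2$.

### 5.2 Bounded Tilts and the Optimality of CSA

For bounded tilts in a location family, we can remove the factor of two in Thm. 3 as $\alpha\to0$.

**Theorem 5.** *Let $u=y-\theta(x)$. Suppose that $P_x$ has a density $p(u)$ that is positive on $\mathbb R$, and that $\eta=\eta_0(u)$ is bounded away from $0$ and $\infty$. Let $\rho=\operatorname{ess\,sup}\xi$. For every $\rho'\in(0,\rho)$ and all sufficiently small $\alpha$,*
$$L^{\rm or}(\alpha/\rho')\le L(\alpha)\le L^{\rm or}(\alpha/\rho).$$

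To first order, not knowing $M$ therefore divides the usable miscoverage by exactly $\rho$.

We compare this with CSA for control units. That is Alg. 1 of [20] with the weight bounds $r(x)/\Gamma$ and $\Gamma r(x)$. (Their Alg. 2 prints the reciprocal odds; $r$ is the one proportional to the covariate density ratio.) Put
$$\alpha_\Gamma=\frac{\alpha}{\Gamma^2(1-\alpha)+\alpha}.$$

**Corollary 2.** *(i) CSA with parameter $\Gamma$ is valid for $\mathcal M(\eta)$ whenever $1/\Gamma\le\eta\le\Gamma$.*

*(ii) In Thm. 5, let $p$ be symmetric and nonincreasing in $|u|$. For some $a>0$, let $\eta_0=1/\Gamma$ on $[-a,a]$ and $\eta_0=\Gamma$ elsewhere. Define $\omega$ by $P(|u|>\omega(b))=b$. The length of CSA with the score $|u|$ converges almost surely to $2\omega(\alpha_\Gamma)$ as the calibration sample grows. For every $\epsilon>0$ and all sufficiently small $\alpha$,*
$$2\omega\big((1+\epsilon)\alpha_\Gamma\big)\le L(\alpha)\le2\omega(\alpha_\Gamma).$$

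The adversarial tilt in [20, §5.1] has this form, with Gaussian $p$, $P(|u|>a)=1/(1+\Gamma)$ and $M=1$. For small $\alpha$, the oracle excludes an observed tail mass of $\alpha/\Gamma$. The optimal length corresponds to a tail mass of only $(1+o(1))\alpha/\Gamma^2$, which is what CSA excludes.

Among symmetric intervals the agreement is close even at $\alpha=0.2$ and $\Gamma=4$, values used in that simulation. Consider $|u|\le s$, with $s>a$ and $b=P(|u|>s)$. Pooling the excluded tails with $[-a,a]$ gives the miscoverage $16b(b+0.8)/(16b+0.8)$. So $R\le0.2$ requires $s\ge2.40$. CSA has $s\approx2.42$, while the oracle's symmetric interval has $s\approx1.96$.

The corollary does not say that CSA is sharp for the MSM with parameter $\Gamma$. The model $\mathcal M(\eta)$ lies inside the MSM with parameter $\Gamma^2$, and at the given $P$ the interval $|u|\le\omega(\alpha/\Gamma^2)$ covers every member of that MSM. So narrowing this whole class to a single tilt gains nothing to first order.

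## 6 Discussion

We determined the shortest distribution-free band for a control unit's missing outcome when the propensity score and the tilt are known and the covariates have no atoms. Point identification does not in general deliver the oracle length. To go below $L$, an analyst must also restrict the observed distribution, for example through smoothness of $M$, or give up coverage that is uniform over the model.

Several questions remain. We have not treated targets drawn from the whole population, or units with both outcomes missing. Thm. 2 gives no convergence rate and no efficient algorithm for the optimal Step I. It would also be useful to know how the limit approaches the oracle length as repeated covariate values become common.

# Supplementary Material

## A Proofs

**Proof of Lemma 1.** Fix a splitting $H$. Since $\mathbb E_P[P_{X,H}\eta\mid X]=M(X)<\infty$, we may choose a version with $P_{x,h}\eta<\infty$ everywhere.

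Partition $\mathbb R^p$ into dyadic cubes of side $2^{-k}$, and let $c(x)$ be the cube containing $x$. Attach independent uniform variables $W_c$ to the cubes. Let $h_W(x)$ be the $W_{c(x)}$-quantile of $H$ given $X=x$ under $P$.

For each realization of $W$, define $\mathbb P^W$ as follows. The triple $(X,T,Y(0))$ has the same distribution as under $\mathbb P_0$. Given this triple, $Y(1)$ is drawn from $P_{X,h_W(X)}$ if $T=1$, and from its tilt if $T=0$. Then $\mathbb P^W\in\mathcal M(\eta)$, so the miscoverage under $\mathbb P^W$ is at most $\alpha$. The same holds after averaging over $W$.

Condition on $(X_i,T_i)_{i\le N+1}$, with $T_{N+1}=0$ and all covariates in distinct cubes. The labels $h_W(X_i)$ are then independent, each distributed as $H$ given $X=X_i$. So the observed outcomes have the same conditional distribution as under $\mathbb P_0$. The target outcome is independent of them and has distribution $Q^H_{X_{N+1}}$. It follows that
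$$\alpha\ \ge\ Q^Hm-\mathbb P(\text{two units share a cube}\mid T_{N+1}=0)\ \ge\ Q^Hm-\binom{N+1}{2}\frac{\mathbb P(c(X_1)=c(X_2))}{\pi_0}.$$
As $k\to\infty$, the last probability decreases to $\mathbb P(X_1=X_2)=\chi$. Take the supremum over $H$. ∎

**Proof of Proposition 1.** *(i)* For point masses, (3) says $g\ge m$. Put $d=g-m$. For a distribution with positive weights $w,w'$ on $y,y'$, (3) says
$$(wd+w'd')(w\eta+w'\eta')\ge ww'(m-m')(\eta-\eta').$$
Divide by $ww'$ and take the infimum of the left side over $w/w'$. The result is (4). So the stated conditions are equivalent to (3) for distributions on at most two points.

Now assume these conditions, and let $\mu$ satisfy $\mu g<\infty$ and $\bar\eta=\mu\eta<\infty$. Set $f=g-\eta m/\bar\eta$. We must show that $\mu f\ge0$.

On $\{\eta=\bar\eta\}$ we have $f=g-m\ge0$. If $\eta>\bar\eta>\eta'$, apply (3) to the distribution on $\{y,y'\}$ under which $\eta$ has mean $\bar\eta$. This gives
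$$(\bar\eta-\eta')f+(\eta-\bar\eta)f'\ge0 .$$
Integrate over all such pairs against $\mu\otimes\mu$. Since $\mu(\eta-\bar\eta)_+=\mu(\bar\eta-\eta)_+$, we get
$$\mu(\eta-\bar\eta)_+\cdot\mu\big(f\,\mathbb 1\{\eta\ne\bar\eta\}\big)\ge0 .$$
The first factor is positive unless $\eta=\bar\eta$ almost surely. In both cases $\mu f\ge0$.

*(ii)* Applying (3) to each $P_{x,h}$ and averaging gives $Q^Hm\le Pg$. For the converse we discretize.

*Step 1: finitely many types.* Fix rationals $0<b_0<b_1$ and an integer $k\ge1$. Let $S=\{b_0\le\eta\le b_1\}$ and $\delta=\exp(1/k)-1+1/k$. Round $\eta$ down to an integer power $\tilde\eta$ of $\exp(1/k)$, and round $m$ down to a multiple $\tilde m$ of $1/k$. On $S$, the *type* $\tau=(\tilde\eta,\tilde m)$ ranges over a finite set determined by $(b_0,b_1,k)$.

For a finite measure $\mu$ and a vector $w\ge0$ indexed by types, define
$$\Psi(\mu)=\mu(\mathbb R)\frac{\mu(\eta m)}{\mu\eta},\qquad \psi(w)=\Big(\sum_\tau w_\tau\Big)\frac{\sum_\tau w_\tau\tilde\eta_\tau\tilde m_\tau}{\sum_\tau w_\tau\tilde\eta_\tau},$$
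with $\Psi(0)=\psi(0)=0$. Rounding $\eta$ changes the ratio in $\Psi$ by a factor of at most $\exp(1/k)$, and rounding $m$ changes it by at most $1/k$. So if $\mu$ is carried by $S$ and has type masses $w$, then
$$|\Psi(\mu)-\psi(w)|\le\delta\,\mu(\mathbb R). \tag{7}$$

*Step 2: finite-dimensional duality.* The function $\psi$ is continuous and positively homogeneous. Let $\mathcal V$ be the set of rational vectors $v$ with $v\cdot w\ge\psi(w)$ for all $w\ge0$. These vectors are nonnegative, and the all-ones vector is among them.

The convex hull of the graph of $\psi$ over the simplex is compact. The separation theorem therefore gives
$$\inf_{v\in\mathcal V}v\cdot w=\sup_\sigma\sum_{j\ge1}\psi\big((\sigma_{\tau j}w_\tau)_\tau\big),$$
since both sides equal the concave envelope of $\psi$. Here $\sigma$ ranges over stochastic matrices with finitely many columns. By continuity, rational matrices suffice.

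Let $w(x)$ be the vector of type masses of $P_x$ on $S$. Enumerate the rational pairs $(v,\sigma)$. Let $(v(x),\sigma(x))$ be the first pair for which the two expressions differ by at most $\delta$ at $w(x)$. This choice is measurable.

On $S$, draw $H$ from row $\tau$ of $\sigma(X)$. Off $S$, set $H=0$. Then
$$Q^Hm=\int\sum_{j\ge0}\Psi\big(P(Y\in\cdot\,,H=j\mid X=x)\big)\,G(dx).$$
Define $g_S(x,y)=v(x)_{\tau(x,y)}+\delta$ on $S$. By (7),
$$P(g_S\mathbb 1_S)\le Q^Hm+3\delta\le R(m)+3\delta. \tag{8}$$

Next take any distribution $\mu$, and let $\mu_S$ be its restriction to $S$. Let $a=\mu_S(\eta m)/\mu_S\eta$, with $a=0$ if $\mu_S=0$. By (7) and the definition of $\mathcal V$,
$$a=\Psi(\mu_S)+a\,\mu(S^c)\le\mu_Sg_S+\mu(S^c). \tag{9}$$

*Step 3: extreme values of the tilt.* Let $\mu\eta<\infty$, and let $\mu_-$ and $\mu_+$ be the restrictions of $\mu$ to $\{\eta<b_0\}$ and $\{\eta>b_1\}$. Put $\epsilon=\mu_-(\mathbb R)$.

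The mean of $\eta$ on $\{\eta<b_0\}$ is at most its overall mean, so $\mu_-\eta/\mu\eta\le\epsilon$. Also $\mu\eta\ge b_0(1-\epsilon)$, so
$$\frac{\mu_+\eta}{\mu\eta}\le\epsilon+(1-\epsilon)\frac{\mu_+\eta}{\mu\eta}\le\epsilon+\frac{\mu_+\eta}{b_0}.$$
The left side of (3) is at most $a+(\mu_-\eta+\mu_+\eta)/\mu\eta$. Together with (9), this shows that
$$g=g_S\mathbb 1_S+3\cdot\mathbb 1\{\eta<b_0\}+(1+\eta/b_0)\mathbb 1\{\eta>b_1\}$$
is a certificate for $m$.

Replacing $\eta$ by $\eta/M$ changes neither $R$ nor the set of certificates, so we may assume from the start that $P\eta=1$. Choose $b_0$ small, then $b_1$ and $k$ large. By (8), $Pg$ exceeds $R(m)$ by as little as we wish. ∎

**Proof of Theorem 1.** When $\chi=0$, Lem. 1 gives $R(m)\le\alpha$. This proves the first claim.

Clearly $L_B$ is nondecreasing in $B$ and at most $L$. Let $I_B=\mathbb 1\{|y|>B\}$. The certificate (6) with $\lambda(x)=\lambda/M(x)$ gives
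$$R(I_B)\le\lambda\,QI_B+Q(\xi-\lambda)_+ .$$
Letting $B\to\infty$ and then $\lambda\to\infty$ shows that $R(I_B)\to0$. Fix $B_0$ with $R(I_{B_0})\le\alpha/2$. In particular $L\le2B_0$.

Given $\epsilon\in(0,1)$ and $m$ with $R(m)\le\alpha$, put
$$m'=(1-\epsilon)\max(m,I_B)+\epsilon I_{B_0}.$$
The functional $R$ is monotone and sublinear, so $R(m')\le\alpha$ once $R(I_B)\le\epsilon\alpha/2$. Also $\ell_\infty(m')\le\ell_B(m)+2\epsilon B_0$. Hence $L\le L_B+2\epsilon B_0$ for all large $B$. ∎

**Proof of Theorem 2.** *Validity.* We follow the argument of [2]. Condition on the preliminary fold. Label the calibration units $1,\dots,n$, and add an independent unit $n+1$ from $\mathbb P_0$.

Each $A_i(t)$ is nondecreasing in $t$, is at most $\bar rD$, and satisfies $A_i(0)\le0$. Let $t^*$ be the largest $t$ with $\sum_{i\le n+1}A_i(t)\le0$. Then $\hat t\le t^*$, and $t^*$ is symmetric in the $n+1$ units. Therefore
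$$\pi_0\,\mathbb E[Pg_{\hat t}-\alpha]=\mathbb EA_{n+1}(\hat t)\le\mathbb EA_{n+1}(t^*)=\frac1{n+1}\,\mathbb E\sum_{i\le n+1}A_i(t^*)\le0 .$$
By (3), the miscoverage is $\mathbb E[Qm_{\hat t}]\le\mathbb E[Pg_{\hat t}]\le\alpha$.

*A countable list of candidates.* We use Steps 1 and 2 of the proof of Prop. 1(ii), which do not require rescaling $\eta$. Take any measurable $\tilde m$ with values in $\{0,1/k,\dots,1\}$ and any measurable $v(\cdot)$ with values in $\mathcal V$. Inequality (9), applied with $\tilde m$ in place of $m$, shows that
$$g^\circ=g_S\mathbb 1_S+\mathbb 1_{S^c}\quad\text{is a certificate for}\quad m^\circ=\tilde m\mathbb 1_S .$$
Let $\mathcal F$ contain $(0,0)$ and all such pairs, over all $(b_0,b_1,k)$, for which $\tilde m$ and $v$ take finitely many values on sets in the algebra generated by rational boxes. The list $\mathcal F$ is countable and does not depend on $\mathbb P_0$. Each of its certificates is bounded. We claim that
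$$\inf\{\ell_B(m^\circ):(m^\circ,g^\circ)\in\mathcal F,\ Pg^\circ<\alpha\}\le L_B(\alpha). \tag{10}$$

Let $R(m)\le\alpha$. Multiplying $m$ by $1-\epsilon$ adds at most $2B\epsilon$ to its length, so we may assume that $R(m)<\alpha$. Let $\nu$ be the product of $G$ and Lebesgue measure on $[-B,B]$. For the functions $\tilde m$ and $v$ built from $m$, (8) gives
$$Pg^\circ\le R(m)+3\delta+P(S^c),\qquad \ell_B(m^\circ)\le\ell_B(m)+2B/k+\nu(S^c).$$
All the error terms can be made arbitrarily small.

Next, replace $v(x)$ by the all-ones vector on a set of small $G$-measure, so that $v$ takes finitely many values. Finally, approximate the level sets of $v$ and $\tilde m$ by sets in the algebra, in the finite measures $G$ and $P+\nu$ respectively. The functions involved are now bounded, so $Pg^\circ$ and $\ell_B(m^\circ)$ increase by arbitrarily little. This proves (10).

*Selection.* Enumerate $\mathcal F$ as $(m^j,g^j)_{j\ge1}$, starting with $(0,0)$. Use two folds of size $n=\lfloor N/2\rfloor$, and set $D=n^{1/8}$. Call $j$ *available* if $j\le n$ and $\sup g^j\le D$.

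Let $\hat a_j$ and $\hat l_j$ be the preliminary-fold averages of
$$T\,r(X)\big(g^j(X,Y)-\alpha\big)\qquad\text{and}\qquad(1-T)\int_{-B}^B\big(1-m^j(X,y)\big)\,dy .$$
Their means are $\pi_0(Pg^j-\alpha)$ and $\pi_0\ell_B(m^j)$. Let $\hat\jmath$ minimize $\hat l_j$ among the available $j$ with $\hat a_j\le-3n^{-1/4}$. If there is no such $j$, let $\hat\jmath=1$. Run Step II with $K=1$ and $(m_1,g_1)=(m^{\hat\jmath},g^{\hat\jmath})$.

Consider the event that, for all available $j$, these averages and the calibration-fold version of $\hat a_j$ lie within $n^{-1/4}$ of their means. By Hoeffding's inequality it fails with probability at most $6n\exp(-c_1n^{1/4})$, where $c_1>0$ depends only on $\bar r$ and $B$.

Fix $j$ with $Pg^j<\alpha$. On the event above and for large $n$, this $j$ takes part in the minimization. Hence
$$\ell_B(m^{\hat\jmath})\le\ell_B(m^j)+2n^{-1/4}/\pi_0 .$$
Moreover $\sum_iA_i(1)\le-n^{3/4}\le-\bar rD$, so $\hat t=1$. Off the event, the length is at most $2B$. The limit superior of the expected length is thus at most $\ell_B(m^j)$, and (10) completes the proof. ∎

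**Proof of Theorem 3.** By (2) and the conditional Jensen inequality, every $Q^H$ belongs to $\mathcal B$. Hence $R\le\bar R$.

For the other inequality, take $Q'\in\mathcal B$ and a certificate $g$ for $m$. By Prop. 1(ii), it suffices to prove $Q'_xm\le2P_xg$ at each $x$ where (5) holds. Fix such an $x$. Let $m^*$ and $\xi^*$ be the nonincreasing rearrangements on $(0,1)$ of $m$ and $\xi$ under $Q_x$, and put $\kappa=m^*\xi^*$.

*Step 1: an upper bound for $Q'_xm$.* For a set $E$, (5) gives $Q'_x(E)\le\lambda Q_x(E)+Q_x(\xi-\lambda)_+$. Taking $\lambda=\xi^*(Q_x(E))$ yields
$$Q'_x(E)\le\int_0^{Q_x(E)}\xi^*(t)\,dt . \tag{11}$$
This bound is trivial when $Q_x(E)\in\{0,1\}$. Apply it to $E=\{m>s\}$ and integrate over $s\in(0,1)$. We obtain $Q'_xm\le\int_0^1\kappa$.

*Step 2: a pairwise inequality.* Apply (3) to the distribution on $\{y,y'\}$ with weights proportional to $(\xi,\xi')$. Its tilt is uniform, so
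$$(m+m')(\xi+\xi')\le2(\xi g+\xi'g').$$
Let $d=\xi(2g-m)$, which is nonnegative because $g\ge m$. Then
$$d(y)+d(y')\ge m(y)\,\xi(y')\quad\text{for all }y,y', \tag{12}$$
and $2P_xg=Q_x(m\xi)+Q_xd$.

*Step 3: comparing ranks.* Let $Y\sim Q_x$. On an extended probability space there are uniform variables $U$ and $W$ with $m(Y)=m^*(U)$ and $\xi(Y)=\xi^*(W)$ almost surely. Let $f_1$ be the sub-probability density of $U$ on $\{U<W\}$, and $f_2$ that of $W$ on $\{W<U\}$. Put $f=\min(f_1,f_2)$.

On $\{U\ge W\}$ we have $\max(U,W)=U$, so the density of $\max(U,W)$ is at least $1-f_1$. Likewise it is at least $1-f_2$, and hence at least $1-f$. Both rearrangements are nonnegative and nonincreasing, so
$$Q_x(m\xi)\ \ge\ \mathbb E\,\kappa(\max(U,W))\ \ge\ \int_0^1(1-f)\,\kappa .$$

Now define
$$d_1(t)=\mathbb E[d(Y)\mid U=t,\ U<W],\qquad d_2(t)=\mathbb E[d(Y)\mid W=t,\ W<U].$$
For almost every $t$ with $f(t)>0$, the first conditional distribution is carried by $\{m=m^*(t)\}$ and the second by $\{\xi=\xi^*(t)\}$. Integrating (12) against their product gives $d_1(t)+d_2(t)\ge\kappa(t)$. The events $\{U<W\}$ and $\{W<U\}$ are disjoint and $d\ge0$, so
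$$Q_xd\ \ge\ \int_0^1(f_1d_1+f_2d_2)\ \ge\ \int_0^1f\,\kappa .$$
Adding the two bounds gives $2P_xg\ge\int_0^1\kappa\ge Q'_xm$.

*Sharpness.* Let the outcome be binary, with $P_x(\{1\})=\epsilon<1/2$ and $\eta(1)/\eta(0)=(1-\epsilon)/\epsilon$. Then $Q_x$ is uniform. Take $m=\mathbb 1\{y=1\}$.

The tilted probability of 1 is a concave function of the untilted probability, so Jensen's inequality gives $R(m)=1/2$. Exchanging the two masses of $P_x$ gives a member of $\mathcal B$, so $\bar R(m)\ge1-\epsilon$. Let $\epsilon\to0$. ∎

The next two proofs use one further inequality. Suppose that some $Q^H_x$ is, for every $x$, a translate of a density $f$. If $R(m)\le\alpha$ and $t>0$, then integrating $1-m+mf/t\ge\min(1,f/t)$ gives
$$\ell_\infty(m)+\frac\alpha t\ \ge\ \int\min\Big(1,\frac{f(u)}t\Big)\,du . \tag{13}$$

**Proof of Theorem 4.** By symmetry we may take $\gamma\ge0$. Put $u=y-\theta(x)-\gamma$. Under $Q$ this variable is standard normal, and $\xi=\exp(-\gamma u-\gamma^2/2)$.

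*(i)* For $H=|u|$, (2) gives the density
$$f(u)=\varphi(u)\,e^{-\gamma^2/2}\cosh(\gamma u)=\tfrac12\varphi(u+\gamma)+\tfrac12\varphi(u-\gamma).$$

*(ii)* The density $f$ puts mass $\alpha$ outside $[-c,c]$. Since $\bar\Phi(c-\gamma)\le\alpha$, we have $c\ge\gamma+z_\alpha\ge2\gamma$.

On $[0,\infty)$, the derivative $(\log f)'=\gamma\tanh(\gamma u)-u$ is concave, vanishes at 0, and is negative for $u>\gamma$. So $f$ is unimodal on this half-line and decreases beyond $\gamma$. Also $f(c)\le\varphi(c-\gamma)\le\varphi(\gamma)=f(0)$.

Hence $f\ge f(c)$ on $[-c,c]$ and $f\le f(c)$ elsewhere. With $t=f(c)$, the right side of (13) equals $2c+\alpha/t$. This gives $L\ge2c$.

For the upper bound, note that $\xi$ is decreasing in $u$. Thus
$$\int_0^{\bar\Phi(s)}\xi^*=P_x(u<-s)=\bar\Phi(s-\gamma).$$
Take $s=\gamma+z_{\alpha/2}$. By (11), every member of $\mathcal B$ gives mass at most $\alpha/2$ to each of $\{u>s\}$ and $\{u<-s\}$. So $R(\mathbb 1\{|u|>s\})\le\alpha$. The limit statement follows from $z_{\alpha/2}-z_\alpha\to0$.

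*(iii)* Use $H=|u|$ when $|u|\le c+2$, and $H=u$ otherwise. On the first region the strata and their tilts are unchanged, so the density of $Q^H_x$ is still $f$. On the second region it is
$$\varphi(u+\gamma)\le\varphi(c+2-\gamma)\le e^{-2}\varphi(c-\gamma)\le f(c).$$
The mass outside $[-c,c]$ is still $\alpha$, so (13) applies as before. ∎

**Proof of Corollary 1.** Let $\pi(x)=\mathbb P(\hat C(x)\subset(0,\infty))$. Then $m(x,y)\ge\pi(x)\mathbb 1\{y\le0\}$. Lem. 1 and Thm. 4(i), applied with $-\gamma$, give
$$\alpha\ge\tfrac12\Phi(2\gamma-\theta)\int\pi\,dG. \qquad ∎$$

**Proof of Theorem 5.** By (2), $dQ^H/dQ\le\rho$. So $R(m)\le\rho\,Qm$, which gives the upper bound.

Let $q=\eta_0p/M$ be the density of $u$ under $Q$. For $b\in(0,1)$, choose $t_b>0$ with $Q(q<t_b)\le b\le Q(q\le t_b)$. Exclude $\{q<t_b\}$, and exclude $\{q=t_b\}$ with the probability that makes the miscoverage equal to $b$. This rule attains equality in the pointwise inequality behind (13), so
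$$L^{\rm or}(b)+\frac b{t_b}=\int\min\Big(1,\frac q{t_b}\Big)\,du. \tag{14}$$
Because $q$ is positive and integrable on $\mathbb R$, the probability $Q(q<\epsilon)$ is positive for every $\epsilon>0$ and tends to 0 with $\epsilon$. In particular, $t_b\to0$ as $b\to0$.

Choose $\rho''\in(\rho',\rho)$, so that $Q(\xi>\rho'')>0$. Let $E=\{\xi>\rho''\}\cup\{q<\epsilon\}$. For small $\epsilon$ we have $\mathbb E_Q(\xi\mid E)\ge\rho'$. Fix such an $\epsilon$, and take $H=\mathbb 1_E$.

By (2), the density $f$ of $u$ under $Q^H$ is at least $\rho'q$ on $E$. Off $E$ it is at least $c_0=\epsilon\inf\xi>0$. So $f\ge\min(\rho'q,c_0)$.

Set $b=\alpha/\rho'$ and $t=\rho't_b$. For small $\alpha$ we have $t\le c_0$, and therefore $\min(1,f/t)\ge\min(1,q/t_b)$. Since $\alpha/t=b/t_b$, (13) and (14) give $L(\alpha)\ge L^{\rm or}(b)$. ∎

**Proof of Corollary 2.** *(i)* Let $\phi(b)=\Gamma^2b/(\Gamma^2b+1-b)$. This function is increasing and concave on $[0,1]$, and $\phi(\alpha_\Gamma)=\alpha$. If $1/\Gamma\le\eta\le\Gamma$, then $\mu(\eta m)/\mu\eta\le\phi(\mu m)$ for every distribution $\mu$. Jensen's inequality gives
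$$Qm\le R(m)\le\phi(Pm). \tag{15}$$

Order the treated calibration scores as $V_1\le\dots\le V_n$, and give the target point the score $V_{n+1}=\infty$. By [20, Prop. 2], the CSA threshold is $V_k$ for the largest $k$ such that
$$\frac{\Gamma\sum_{j\ge k}r(X_j)}{\Gamma\sum_{j\ge k}r(X_j)+\Gamma^{-1}\sum_{j<k}r(X_j)}\ge\alpha,\qquad\text{that is,}\qquad\frac{\sum_{j\ge k}r(X_j)}{\sum_jr(X_j)}\ge\alpha_\Gamma .$$
This threshold is at least the $(1-\alpha_\Gamma)$-quantile of the $r$-weighted scores. So the CSA band contains the WCP band at level $\alpha_\Gamma$.

WCP has miscoverage at most its nominal level when its weights are proportional to the density ratio of the test and calibration distributions [18]. That condition holds for a test point from $P$. Hence $Pm\le\alpha_\Gamma$, and (15) gives validity.

*(ii)* By the weighted law of large numbers, the threshold converges almost surely to $\omega(\alpha_\Gamma)$; this quantile is unique because $p>0$. Applying (15) to $m=\mathbb 1\{|u|>\omega(\alpha_\Gamma)\}$ gives the upper bound on $L$.

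For the lower bound, note that $\rho=M\Gamma$. The density $q$ is bounded away from zero on $[-a,a]$ and equals $\Gamma p/M$ elsewhere. So for small $b$, a symmetric interval is optimal for the oracle, and $L^{\rm or}(b)=2\omega(Mb/\Gamma)$. Thm. 5 with $\rho'=\rho/(1+\epsilon)$ now gives, for small $\alpha$,
$$L(\alpha)\ge2\omega\big((1+\epsilon)\alpha/\Gamma^2\big)\ge2\omega\big((1+\epsilon)\alpha_\Gamma\big).$$
The last step holds because $\omega$ is decreasing and $\alpha_\Gamma\ge\alpha/\Gamma^2$. ∎
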